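# Black-Box Detection of Differential Privacy Violations for Quantum Algorithms: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Fang, Huang and Ying verify the differential privacy of a quantum algorithm from its description, at a cost exponential in the number of qubits. We determine how much can be saved by running the algorithm instead. For $n$ input qubits, $m$ outcomes, fixed privacy parameters with $\delta>0$, and a fixed gap between private and violating algorithms, the optimal number of black-box runs lies between $\Omega(4^n/n+2^nm/\log m)$ and $O(4^n+2^nm)$. The lower bound holds for adaptive testers with entangled inputs and unlimited quantum memory. Its first term is needed even to tell a fair coin from a two-outcome algorithm that distinguishes two inputs perfectly. For two-outcome algorithms with $G$ gates, where $G$ is at least a sufficiently large multiple of $n^2$, the answer is $2^n\min\{G,2^n\}$ up to factors polynomial in $n$. As a byproduct, certifying the completely depolarizing channel from dimension $d$ to a qubit, at constant diamond distance, takes $\Omega(d^2/\log d)$ uses even with coherent adaptive strategies.

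## 1 Introduction

**Verifying Privacy from a Description:** Guan, Fang, Huang and Ying [1] characterized the differential privacy of a quantum algorithm by the extreme eigenvalues of certain $2^n\times2^n$ matrices. Their verifier is exact and produces counterexamples. However, it needs a model of the circuit and its noise, and in the worst case it works with all $4^n$ entries of these matrices. They identify this scaling as the main limitation of their method.

**Verifying Privacy by Experiment:** For classical programs, Ding et al. [2] look for violations by running the program and applying statistical tests. The same approach is attractive for quantum algorithms, because the device does the simulation and supplies its own noise. It is set aside in [1] on the ground that rare violations can escape a statistical test.

This leaves open the cost of finding violations that are not rare. For a classical algorithm with $n$ input bits and two outcomes, $O(n2^n)$ runs suffice: estimate the output distribution of every input. A quantum algorithm has a continuum of inputs, but its tester can use superposition, entanglement and coherent feedback. We show that, even with these resources, the cost is almost quadratically larger.

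**Contributions of This Paper:** Fix the privacy parameters and the gap between private and violating algorithms.

1. ***Lower Bound:*** Every tester needs $\Omega(4^n/n)$ runs, even for two outcomes and the largest possible violation. When $\delta>0$, it also needs $\Omega(2^nm/\log m)$ runs for $m$ outcomes.
2. ***Algorithm:*** A non-adaptive tester with one joint measurement uses $O(4^n+2^nm)$ runs. For $\delta>0$, this is optimal up to a factor $O(n+\log m)$.
3. ***Byproducts:*** We obtain nearly matching bounds in terms of the gate count of a two-outcome algorithm, and a nearly quadratic lower bound for channel certification.

These bounds count runs of the algorithm. The lower bounds do not restrict a verifier that reads the circuit, and our tester is not claimed to be time-efficient.

### 1.1 Related Works and Challenges

**Statistical Tests of Privacy:** Gilbert and McMillan [3] studied classical differential privacy as a property testing problem. Liu and Oh [4] studied minimax estimation of $\delta$ for a given pair of databases. The quantum auditing methods of [5, 6] estimate divergences between the outputs on given input states. In our problem the violating inputs are unknown.

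**Testing Quantum Channels:** The closest results concern deciding whether a channel with input dimension $d$ equals a specification or is far from it in diamond norm. For the completely depolarizing specification, Fawzi, Flammarion, Garivier and Oufkir [7] proved a lower bound quadratic in $d$ for adaptive *incoherent* strategies, which keep no quantum memory between runs. For general strategies, Rosenthal et al. [8] proved $\Omega(\sqrt d)$ for every specification, and classical instances give $\Omega(d)$ for the depolarizing one. We know of no earlier superlinear bound in $d$ for general strategies and constant output dimension. Since a two-outcome measurement can be learned in operator norm with about $d^2$ uses [9], our bound says that detecting a violation is almost as expensive as learning the whole algorithm.

**The Challenge of Quantum Memory:** Our hard algorithm behaves like a coin except along one hidden direction. With unentangled inputs, finding this direction resembles bandit phase retrieval [10, 11]. Classical lower bounds for such problems control the overlap of each query with the hidden vector, for example by truncating likelihood ratios [12]. An entangled query has no definite overlap to truncate.

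A hybrid argument for each fixed direction also fails. After $O(d)$ runs, the tester's state can already be far from its state on the coin, for every fixed direction. Only the average over directions stays close. We control this average through a hierarchy of Rényi moments, discounted by the number of times the hidden direction has been hit.

## 2 Preliminaries

### 2.1 Quantum Algorithms and Differential Privacy

Following [1], a quantum algorithm $\mathcal A=(\mathcal E,\{M_k\}_{k\in\mathcal O})$ is a noisy circuit followed by a measurement. Put
$$W_k=\mathcal E^\dagger(M_k),\qquad W_S=\sum_{k\in S}W_k,\qquad m=|\mathcal O|.$$
On input $\rho$, the outcome is $k$ with probability $\operatorname{tr}(W_k\rho)$.

The algorithm is *$(\epsilon,\delta)$-differentially private within $\eta$* if
$$\operatorname{tr}(W_S\rho)\le e^\epsilon\operatorname{tr}(W_S\sigma)+\delta$$
for all $S\subseteq\mathcal O$ and all states with $\frac12\|\rho-\sigma\|_1\le\eta$. Throughout, $0<\eta\le1$ and $b=(e^\epsilon+\eta-1)/\eta\ge1$.

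A *witness* is a triple $w=(\psi,\phi,S)$ of two unit vectors and a set of outcomes. Its value is
$$v_w(\mathcal A)=\langle\psi|W_S|\psi\rangle-b\langle\phi|W_S|\phi\rangle .$$
By [1, Theorem 4.1], the smallest admissible $\delta$ is
$$\delta^*(\mathcal A)=\eta\max_S\big(\lambda_{\max}(W_S)-b\lambda_{\min}(W_S)\big)=\eta\max_w v_w(\mathcal A).\tag{1}$$
In particular, $0\le\delta^*\le\eta$.

### 2.2 Weighted Schatten Norms

Let $p\ge2$ and $\sigma\ge0$. For Hermitian $X$ supported on the support of $\sigma$, define
$$Q_p(X\|\sigma)=\operatorname{tr}\big|\sigma^{-\frac{p-1}{2p}}X\sigma^{-\frac{p-1}{2p}}\big|^p ,$$
with inverses taken on the support. We use four standard facts.

- **(F1)** $Q_p$ is additive over direct sums, and $Q_p(xX\|y\sigma)=x^py^{1-p}Q_p(X\|\sigma)$ for $x,y>0$.
- **(F2)** If $0\le X\le Y$, then $Q_p(X\|\sigma)\le Q_p(Y\|\sigma)$.
- **(F3)** If $X\ge0$ and $\Lambda$ is completely positive and trace non-increasing, then $Q_p(\Lambda(X)\|\Lambda(\sigma))\le Q_p(X\|\sigma)$.
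- **(F4)** If $\operatorname{tr}\sigma=1$, then $\|X\|_1\le Q_2(X\|\sigma)^{1/2}\le Q_p(X\|\sigma)^{1/p}$.

For channels, (F3) is the data processing inequality for the sandwiched Rényi divergence [13, 14]. The general case follows by completing $\Lambda$ to a channel with a separate output block. Fact (F4) is Hölder's inequality.

## 3 Formalizing Black-Box Detection

This section defines the testers and introduces our hard example. The proofs of all theorems are collected in the appendix.

**Definition 3.1 (Tester).** A tester with $N$ runs holds an input register $A$ and a memory $R$ of arbitrary finite dimension, initially in any joint state. A run of $\mathcal A$ acts as
$$\rho_{AR}\longmapsto\sum_k\operatorname{tr}_A\big[(W_k\otimes I)\rho_{AR}\big]\otimes|k\rangle\langle k| .$$
Between runs, the tester applies an arbitrary channel to everything it holds, producing a new input register and memory. After the last run, it measures and answers **true** or **false**.

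This model includes parallel entangled inputs as well as fully coherent adaptive strategies.

**Problem 1 (Black-Box Verification).** Let $\epsilon\ge0$ and $0\le\delta<\delta'<\eta\le1$. Given runs of an unknown algorithm $\mathcal A$, answer **true** if $\delta^*(\mathcal A)\le\delta$ and **false** if $\delta^*(\mathcal A)>\delta'$, in each case with probability at least $2/3$.

**Example 3.2 (A Hidden Direction).** The *fair coin* has $W_\pm=I/2$, so $\delta^*=0$. For a unit vector $\psi\in\mathbb C^d$, write $P=|\psi\rangle\langle\psi|$. For $0<c\le1$, define two algorithms by
$$\mathcal B_{\psi,c}:\ W_\pm=\tfrac12(I\pm cP),\qquad\quad \mathcal A_{\psi,c}:\ W_\pm=\tfrac12(I\pm c\,Z\otimes P).$$
Here $Z$ is the Pauli matrix, and $\mathcal A_{\psi,c}$ acts on $n$ qubits when $d=2^{n-1}$.

The algorithm $\mathcal A_{\psi,1}$ always outputs $+$ on $|0\rangle|\psi\rangle$ and always outputs $-$ on $|1\rangle|\psi\rangle$. Hence $\delta^*(\mathcal A_{\psi,1})=\eta$ for every $\epsilon$, which is the largest possible violation.

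One run of $\mathcal B_{\psi,c}$ simulates one run of $\mathcal A_{\psi,c}$: measure $Z$ on the first qubit, run $\mathcal B_{\psi,c}$ on the rest, and multiply the two signs. The same procedure turns a fair coin into a fair coin. Lower bounds for distinguishing $\mathcal B_{\psi,c}$ from the coin therefore apply to $\mathcal A_{\psi,c}$.

## 4 Black-Box Privacy Verification

Our main result determines the cost of Problem 1 up to logarithmic factors.

**Theorem 4.1 (Number of Runs).** *Fix $\epsilon\ge0$ and $0<\delta<\delta'<\eta\le1$. For algorithms with $n\ge1$ input qubits and $m\ge2$ outcomes, the least number $N^*$ of runs that solves Problem 1 satisfies*
$$\Omega\Big(\frac{4^n}{n}+\frac{2^nm}{\log m}\Big)\le N^*\le O(4^n+2^nm).$$
*The upper bound and the lower bound $\Omega(4^n/n)$ also hold for $\delta=0$. The latter holds even if the algorithm is promised to be the fair coin or some $\mathcal A_{\psi,1}$.*

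The main step is the following statement about Example 3.2.

**Theorem 4.2 (Hidden Directions Are Undetectable).** *Let $0<c\le1$, and let $d\ge2$, $K\ge1$ and $p\ge2$ be integers with*
$$2^p\ge d^2K,\qquad 44\,p\,c^2K\le d .$$
*Let $\psi\in\mathbb C^d$ be a random unit vector such that*
$$\big\|\mathbb E\,P^{\otimes l}\big\|_\infty\le \frac{l!}{d^l}\qquad\text{for }1\le l\le\lceil cK\rceil.\tag{2}$$
*For every tester with $N\le dK/200$ runs, the probability of answering **true** on $\mathcal B_{\psi,c}$, averaged over $\psi$, differs from that on the fair coin by less than $1/3$.*

A Haar-random vector satisfies (2) for all $l$. This gives the following consequence.

**Corollary 4.3 (Channel Certification).** *Let $d\ge2$ and $0<c\le1$. Deciding, with success probability $2/3$, whether a channel from $\mathbb C^d$ to a qubit is completely depolarizing or at diamond-norm distance at least $c$ from that channel requires*
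$$\Omega\Big(\frac{d^2}{c^2\log(d/c)}\Big)$$
*uses, even for coherent adaptive strategies.*

Condition (2) involves only the first $\lceil cK\rceil$ moments, so small circuits can satisfy it. Say that an algorithm *has $G$ gates* if it applies at most $G$ one- or two-qubit channels to its input and to ancillas in state $|0\rangle$, and then measures one qubit in the computational basis.

**Theorem 4.4 (Dependence on Circuit Size).** *There is an absolute constant $C_0$ with the following property. Fix $\epsilon\ge0$ and $0\le\delta<\delta'<\eta\le1$. For algorithms with $n$ input qubits and $G\ge C_0n^2$ gates, the least number $N^*$ of runs that solves Problem 1 satisfies*
$$\Omega\Big(2^n\min\Big\{\frac G{n^2},\frac{2^n}n\Big\}\Big)\le N^*\le O\big(2^n\min\{G\log G,\,2^n\}\big).$$

For classical two-outcome algorithms, by contrast, $O(n2^n)$ runs suffice at every circuit size.

### 4.1 Black-Box Verification Algorithm

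Put $\alpha=(\delta'-\delta)/\eta$. A finite set $\mathcal W$ of witnesses *covers* a class of algorithms if each member with $\delta^*>\delta'$ has a witness $w\in\mathcal W$ with $v_w\ge\delta/\eta+\alpha/2$.

Algorithm 1 checks all witnesses on the same data. Their tests do not commute, so we threshold their sum, an idea taken from the quantum OR bound of Harrow, Lin and Montanaro [15]. A bar denotes entrywise complex conjugation.

> **Algorithm 1** BlackBoxDP$(\mathcal A,\epsilon,\delta,\delta',\eta,\mathcal W)$
>
> **Require:** Runs of an $n$-qubit algorithm $\mathcal A$ from a class covered by a nonempty set $\mathcal W$.
>
> **Ensure:** An answer to Problem 1.
>
> 1. Set $N=\lceil 96\,b^2\alpha^{-2}\,2^n\ln(64|\mathcal W|)\rceil$.
> 2. Run $\mathcal A$ on one half of each of $N$ maximally entangled pairs. Keep the other halves and the outcomes.
> 3. For $w=(\psi,\phi,S)\in\mathcal W$, define the single-copy observable
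> $$O_w=2^n\big(|\bar\psi\rangle\langle\bar\psi|-b|\bar\phi\rangle\langle\bar\phi|\big)\otimes\sum_{k\in S}|k\rangle\langle k|.$$
> 4. Let $T_w$ be the spectral projector of $\frac1N\sum_{i=1}^NO_w^{(i)}$ for eigenvalues above $\delta/\eta+\alpha/4$.
> 5. Measure the spectral projector $\Pi$ of $\sum_wT_w$ for eigenvalues at least $1/16$.
> 6. Return **false** if the outcome is $\Pi$, and **true** otherwise.

**Theorem 4.5 (Correctness).** *Algorithm 1 solves Problem 1 on every class covered by $\mathcal W$.*

**Complexity:** Appendix C covers all algorithms with $\ln|\mathcal W|=O(m+2^n\log(2b/\alpha))$. The $2^m$ subsets enumerated by the verifier of [1] therefore cost a number of runs only linear in $m$.

## 5 Conclusion

For a fixed gap and $\delta>0$, black-box verification takes $2^n(2^n+m)$ runs up to logarithmic factors. Statistical detection is thus costly even when the violation occurs with certainty. For two outcomes, the number of runs must be within a factor $O(n)$ of the number of matrix entries used in [1].

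It remains open whether the logarithmic gaps can be closed, and how the cost depends on $m$ when $\delta=0$. Algorithm 1 only decides whether a violation exists. We have not determined whether the same number of runs always suffices to output a counterexample.

# Appendix

Theorems 4.2 and 4.5 are proved first, since the other results are derived from them.

## A The Proof of Theorem 4.2 and Corollary 4.3

The following lemma shows that a negative drift absorbs a random matrix increment, up to an error depending only on the increment.

**Lemma A.1.** *Let $p\ge2$ be an integer, let $0<g<1$, and let $D\ge0$ and $B\ge(1+g)D$. Then*
$$\frac12\sum_{s=\pm1}\operatorname{tr}\big(B+(s-g)D\big)^p\le\operatorname{tr}B^p+(p/g)^p\operatorname{tr}D^p .$$

*Proof.* For $t\in[-1-g,1-g]$, put $B_t=B+tD\ge0$ and $f(t)=\operatorname{tr}B_t^p$. Then $f'(t)=p\operatorname{tr}(B_t^{p-1}D)\ge0$ and
$$f''(t)=p\sum_{j=0}^{p-2}\operatorname{tr}\big(B_t^jDB_t^{p-2-j}D\big)\le p^2\operatorname{tr}\big(B_t^{p-2}D^2\big).$$
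To see the inequality, expand in an eigenbasis of $B_t$ and use $x^jy^{q-j}+x^{q-j}y^j\le x^q+y^q$ with $q=p-2$.

For $x,y\ge0$ and $\kappa=g/p$, considering the cases $y\le\kappa x$ and $y>\kappa x$ gives
$$x^{p-2}y^2\le\kappa x^{p-1}y+\kappa^{2-p}y^p .$$
Apply this to each eigenvalue $x$ of $B_t$ and each eigenvalue $y$ of $D$. Multiply by the squared overlap of the two eigenvectors and sum. Combined with the bound on $f''$, this yields
$$f''\le g(f'+M),\qquad M=g\,(p/g)^p\operatorname{tr}D^p .$$
Thus $e^{-gt}(f'(t)+M)$ is non-increasing. Integrating from $0$ to $t$ gives, for either sign of $t$,
$$f(t)-f(0)+Mt\le(f'(0)+M)\,\frac{e^{gt}-1}{g}.$$
Average over $t=\pm1-g$. The right side has non-positive average because $e^{-g^2}\cosh g\le1$. Hence the average of $f(t)$ is at most $f(0)+gM$, which proves the lemma. ∎

*Proof of Theorem 4.2.* Fix a tester with $N\le dK/200$ runs. The assumption on $p$ gives $d\le2^p$ and $Nd\le2^p$.

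**Step 1: Counting hits.** The algorithm $\mathcal B_{\psi,c}$ can be implemented by measuring $\{P,I-P\}$. Call the result $P$ a *hit*. After a hit it outputs $s\in\{\pm1\}$ with probability $(1+cs)/2$. Otherwise it outputs a uniform sign.

At any point of the experiment, let $\rho_h^\psi$ be the tester's subnormalized state on the event that exactly $h$ hits have occurred. Its actual state is $\sum_h\rho^\psi_h$. Let $\sigma$ be its state at the same point when it runs the fair coin. After $t$ runs we have $\sum_h\rho_h^\psi\le2^t\sigma$, so all support conditions below hold.

For $l\ge0$, define
$$u_l(h)=e^{-lh/K}\,\mathbf 1[h\le K],\qquad \beta_l=\mathbb E_\psi\sum_hu_l(h)\,\rho_h^\psi\otimes\bar P^{\otimes l}.$$
The $l$ extra registers exist only in the analysis. The weights satisfy
$$u_l(h)\ge(1+l/K)\,u_l(h+1),\qquad u_l(h+1)\le e\,u_{l+1}(h).\tag{3}$$

Let $\Psi_l$ be the maximum of $Q_p(\beta_l\|\sigma\otimes I)^{1/p}$ over the times immediately before the $N$ runs. Put $r=\lceil cK\rceil$. Before the first run, $\beta_l=\sigma\otimes\mathbb E\bar P^{\otimes l}$. The second factor has trace one, so for $1\le l\le r$, condition (2) bounds the initial value by
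$$(l!/d^l)^{1-1/p}\le \frac{l!}{d^l}\,d^{l/p}\le l!\,(2/d)^l.\tag{4}$$

**Step 2: The effect of one run.** Immediately before a run, put
$$\omega_h^\psi=\langle\psi|_A\,\rho_h^\psi\,|\psi\rangle_A\ge0,\qquad \Delta_l=\mathbb E_\psi\sum_hu_l(h+1)\,\omega_h^\psi\otimes\bar P^{\otimes l},\qquad\sigma_R=\operatorname{tr}_A\sigma.$$
After the run, the block of $\sigma$ with outcome $s$ is $\frac12\sigma_R$. The corresponding block of $\rho_h^\psi$ is
$$\tfrac12\big(\operatorname{tr}_A\rho_h^\psi-\omega_h^\psi+(1+cs)\,\omega_{h-1}^\psi\big),$$
where $\omega^\psi_{-1}=0$. So the block of $\beta_l$ is $\frac12\beta_{l,s}$, with
$$\beta_{l,s}=\operatorname{tr}_A\beta_l+\mathbb E_\psi\sum_h\big[(1+cs)u_l(h+1)-u_l(h)\big]\,\omega_h^\psi\otimes\bar P^{\otimes l}.$$
The first inequality in (3) gives
$$0\le\beta_{l,s}\le\operatorname{tr}_A\beta_l+(cs-l/K)\,\Delta_l.\tag{5}$$
By (F1), the value of $Q_p(\beta_l\|\sigma\otimes I)$ after the run is $\frac12\sum_sQ_p(\beta_{l,s}\|\sigma_R\otimes I)$. By (F3), the tester's next channel cannot increase it.

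**Step 3: The increment is controlled by the next level.** Let $|\Phi\rangle=\sum_{i=1}^d|i\rangle|i\rangle$, on $A$ and the last extra register of $\beta_{l+1}$. The map $\Lambda(X)=\frac1d\langle\Phi|X|\Phi\rangle$ is completely positive and trace non-increasing. Moreover,
$$d\,\Lambda(\rho_h^\psi\otimes\bar P)=\omega_h^\psi,\qquad d\,\Lambda(\sigma\otimes I)=\sigma_R\otimes I.$$
The second inequality in (3) therefore gives $\Delta_l\le e\,d\,\Lambda(\beta_{l+1})$. By (F1)–(F3),
$$Q_p(\Delta_l\|\sigma_R\otimes I)\le Q_p\big(ed\,\Lambda(\beta_{l+1})\,\big\|\,d\,\Lambda(\sigma\otimes I)\big)\le e^p\,d\,\Psi_{l+1}^p.\tag{6}$$
The dimension appears only to the first power, so it becomes a constant after taking $p$-th roots.

**Step 4: Solving the hierarchy.** At level $r$ we have $cs-r/K\le0$ for both signs. By (5), (F2) and (F3), no run increases $Q_p(\beta_r\|\sigma\otimes I)$. Thus (4) gives $\Psi_r\le r!(2/d)^r$.

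Now let $1\le l<r$, so that $g=l/(cK)<1$. Obtain $B$ and $D$ from $\operatorname{tr}_A\beta_l$ and $c\Delta_l$, respectively, by multiplying on both sides by $(\sigma_R\otimes I)^{-(p-1)/(2p)}$. The case $s=-1$ of (5) gives $B\ge(1+g)D$. Also, (F3) gives $\operatorname{tr}B^p\le Q_p(\beta_l\|\sigma\otimes I)$.

By (5), (F2), Lemma A.1 and (6), one run increases $Q_p(\beta_l\|\sigma\otimes I)$ by at most
$$\Big(\frac{pc}{g}\Big)^pQ_p(\Delta_l\|\sigma_R\otimes I)\le d\,\Big(\frac{e\,p\,c^2K}{l}\,\Psi_{l+1}\Big)^p.$$
Sum over the runs and take $p$-th roots. Using (4) and $Nd\le2^p$, we obtain
$$\Psi_l\le l!\Big(\frac2d\Big)^l+\frac{2e\,p\,c^2K}{l}\,\Psi_{l+1}.\tag{7}$$

Suppose that $\Psi_{l+1}\le2(l+1)!(2/d)^{l+1}$. The last term of (7) is then at most
$$l!\Big(\frac2d\Big)^l\cdot\frac{8e\,p\,c^2K}{d}\cdot\frac{l+1}{l}\le l!\Big(\frac2d\Big)^l,$$
because $16e<44$. By downward induction, $\Psi_l\le2\,l!(2/d)^l$ for $1\le l\le r$. In particular, $\Psi_1\le4/d$.

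**Step 5: Level zero.** By (6) and (F4), before every run,
$$\operatorname{tr}\Delta_0\le Q_2(\Delta_0\|\sigma_R)^{1/2}\le e\,d^{1/p}\,\Psi_1\le\frac{22}d.\tag{8}$$
Put $x=N/(dK)\le1/200$. Since $Q_2$ is a quadratic form, the cross terms cancel when we average over $s$. So (5) gives
$$\frac12\sum_sQ_2(\beta_{0,s}\|\sigma_R)\le Q_2(\operatorname{tr}_A\beta_0\|\sigma_R)+c^2Q_2(\Delta_0\|\sigma_R).$$
Initially $Q_2(\beta_0\|\sigma)=1$. At the end of the experiment, (F3) and (8) therefore give
$$Q_2(\beta_0\|\sigma)\le1+\frac{484\,c^2N}{d^2}\le1+6x,$$
where we used $c^2\le d/(44pK)$ and $p\ge2$.

Let $\xi=1-\operatorname{tr}\beta_0$ be the probability of more than $K$ hits in total. At each run, $\operatorname{tr}\Delta_0$ is the probability that this run produces one of the first $K$ hits. Summing over the runs and using (8) gives $K\xi\le22N/d$, that is, $\xi\le22x$. By (F4),
$$\|\beta_0-\sigma\|_1^2\le Q_2(\beta_0-\sigma\|\sigma)=Q_2(\beta_0\|\sigma)-2\operatorname{tr}\beta_0+1\le50x.$$
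The final state $\rho=\mathbb E_\psi\sum_h\rho_h^\psi$ satisfies $\|\rho-\beta_0\|_1=\xi$. Hence
$$\tfrac12\|\rho-\sigma\|_1\le\tfrac12\big(\sqrt{50x}+22x\big)\le0.305<\tfrac13 .\qquad∎$$

*Proof of Corollary 4.3.* Regard the outcome of $\mathcal B_{\psi,c}$ as a qubit. The fair coin is then the completely depolarizing channel. On input $\psi$, the two outputs differ by $c$ in trace norm, so the diamond-norm distance is at least $c$.

For Haar-random $\psi$, the operator $\mathbb EP^{\otimes l}$ is the projector onto the symmetric subspace divided by $\binom{d+l-1}{l}$. Thus (2) holds for all $l$. Take
$$p=\lceil\log_2(d^3/c^2)\rceil,\qquad K=\lfloor d/(44pc^2)\rfloor.$$
If $K\ge1$, Theorem 4.2 shows that more than $dK/200$ uses are needed. If $K=0$, then $d$ and $1/c$ are bounded by absolute constants, and it suffices to note that at least one use is needed. ∎

## B The Proof of Theorem 4.5

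*Proof.* Each run leaves an independent copy of the state
$$J=2^{-n}\sum_kW_k^{\mathsf T}\otimes|k\rangle\langle k|.$$
Since $0\le W_S\le I$ and $b\ge1$, we have
$$\operatorname{tr}(JO_w)=v_w,\qquad\|O_w\|_\infty\le b\,2^n,\qquad\operatorname{tr}(JO_w^2)\le(1+b^2)2^n\le2b^22^n.$$
For fixed $w$, the projector $T_w$ describes measuring $O_w$ on each copy and comparing the empirical mean with the threshold. By Bernstein's inequality, a deviation of at least $\alpha/4$ from $v_w$ in a given direction has probability at most
$$\exp\Big(-\frac{N\alpha^2}{96\,b^22^n}\Big)\le\frac1{64|\mathcal W|}=:\zeta.$$

Suppose that $\delta^*\le\delta$. By (1), $v_w\le\delta/\eta$ for every $w$, so $\operatorname{tr}(J^{\otimes N}T_w)\le\zeta$. Since $\Pi\le16\sum_wT_w$, the answer is **false** with probability at most $16|\mathcal W|\zeta=1/4$.

Suppose that $\delta^*>\delta'$. Choose $w\in\mathcal W$ with $v_w\ge\delta/\eta+\alpha/2$, and let $z$ be a purification of $J^{\otimes N}$. Then $\|(I-T_w)z\|\le\sqrt\zeta\le1/8$. The definition of $\Pi$ gives $(I-\Pi)T_w(I-\Pi)\le I/16$. Consequently,
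$$\|(I-\Pi)z\|\le\|(I-\Pi)T_w\|_\infty+\|(I-T_w)z\|\le\tfrac14+\tfrac18.$$
The answer is **true** with probability at most $9/64$. ∎

## C The Proof of Theorem 4.1

The dependence on $m$ uses a version of the classical moment-matching bound [16, 17]. We include a proof of the form we need.

**Lemma C.1.** *For every $\theta\in(0,1)$ and all sufficiently large $m$, there are random probability distributions $q^{(0)},q^{(1)}$ on $m$ points and an integer $T=\Omega_\theta(m/\log m)$ such that:*

1. *$q^{(0)}$ is always within total variation distance $\theta$ of uniform;*
2. *$q^{(1)}$ always vanishes on at least $(1-\theta)m$ points;*
3. *the laws obtained by drawing $q^{(i)}$ and then $T$ independent samples from it, for $i=0,1$, are within total variation distance $1/10$.*

*Proof.* Let $a$ be a large constant depending on $\theta$, and put $L=\lceil2\log_2m\rceil$. Take the nodes $0,1,a$ and $x_j=a^2j^2$ for $1\le j\le L$. Give a node $x$ the weight
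$$\mu(x)=\frac{\prod_{y\ne0}(-y)}{\prod_{y\ne x}(x-y)},$$
where $y$ ranges over the nodes. These are divided-difference weights, so $\sum_x\mu(x)x^i=0$ for $0\le i\le L$. Direct calculation gives $\mu(0)=1$ and
$$\mu(1)=-\frac a{a-1}\prod_j\frac{x_j}{x_j-1},\qquad \mu(a)=\frac1{a-1}\prod_j\frac{x_j}{x_j-a},$$
$$|\mu(x_j)|=\frac{a}{(x_j-1)(x_j-a)}\cdot\frac{2(L!)^2}{(L-j)!(L+j)!}.$$
The last fraction is at most $2$. Uniformly in $L$, therefore,
$$\mu(1)=-1+O(1/a),\qquad0<\mu(a)=O(1/a),\qquad\sum_jx_j|\mu(x_j)|=O(1/a).$$

Let $U$ and $V$ be distributed as the normalized negative and positive parts of $\mu$. They take values in $[0,a^2L^2]$ and have the same first $L$ moments. For large $a$, we have $\mathbb E|U-1|\le\theta/4$ and $\Pr[V=0]\ge1-\theta/2$. In particular, $\mathbb EV=\mathbb EU\ge3/4$.

Take $m$ independent copies of each variable. By Chebyshev's inequality, each of the following events has probability $1-o(1)$:

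- $\sum_k|U_k-1|\le\theta m/2$;
- at least $(1-\theta)m$ of the $V_k$ vanish, and $\sum_kV_k\ge m/2$.

Condition on the respective events and normalize the two vectors. This defines $q^{(0)}$ and $q^{(1)}$ and gives properties 1 and 2.

Put $\nu=1/(12a^2L)$, so that $\nu U,\nu V\le L/12$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $L$ cancel, so the total variation distance between the mixtures $\operatorname{Poi}(\nu U)$ and $\operatorname{Poi}(\nu V)$ is at most
$$\sum_{i>L}\frac{(L/6)^i}{i!}\le2^{-L}\le m^{-2}.$$
The two vectors of $m$ Poisson counts are therefore at distance $o(1)$, also after the conditioning above.

Given the weights, these counts are the histogram of a Poisson number of independent samples from $q^{(i)}$. That number has mean at least $\nu m/2$, so it is at least $T=\lfloor\nu m/4\rfloor$ with probability $1-o(1)$. Ordering the samples at random and keeping the first $T$ proves property 3. ∎

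*Proof of Theorem 4.1.*

**Upper bound.** The unit sphere of $\mathbb C^{2^n}$ has an $\alpha/(8b)$-net of size at most $(17b/\alpha)^{2^{n+1}}$. Let $\mathcal W$ consist of all witnesses whose two vectors lie in this net. Rounding both vectors changes a witness value by at most $2(1+b)\alpha/(8b)\le\alpha/2$. By (1), $\mathcal W$ covers all algorithms, and
$$\ln|\mathcal W|=O\big(m+2^n\log(2b/\alpha)\big).$$
Theorem 4.5 gives $N^*=O(4^n+2^nm)$.

**First lower bound.** Apply Theorem 4.2 with Haar-random $\psi$ and
$$c=1,\qquad d=2^{n-1},\qquad p=3n,\qquad K=\lfloor d/(132n)\rfloor.$$
By Example 3.2, a correct tester distinguishes the fair coin from every $\mathcal A_{\psi,1}$ with advantage at least $1/3$. It therefore needs more than $dK/200=\Omega(4^n/n)$ runs. The finitely many $n$ with $K=0$ are absorbed into the constant. For $m>2$, add outcomes of probability zero. Neither of the arguments so far uses $\delta>0$.

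**Second lower bound.** For bounded $m$, this follows from the first lower bound. Otherwise, choose $\theta>0$ with $2\theta\eta\le\delta$ and $\eta(1-\theta)>\delta'$, and apply Lemma C.1.

Consider algorithms that measure the input in the computational basis, obtain $x\in\{0,\dots,2^n-1\}$, and output a sample from a distribution $q_x$. Let $q_0$ be uniform.

In the *private ensemble*, the other $q_x$ are independent copies of $q^{(0)}$. Every eigenvalue of $W_S$ is then within $\theta$ of $|S|/m$, so (1) gives $\delta^*\le2\theta\eta\le\delta$.

In the *violating ensemble*, choose a uniformly random $x^*\ne0$ and draw $q_{x^*}$ as $q^{(1)}$ instead. For the zero set $S$ of $q_{x^*}$, we have $\lambda_{\min}(W_S)=0$ and $\lambda_{\max}(W_S)\ge1-\theta$. Thus $\delta^*>\delta'$.

Generate the samples for each $x$ in advance on a separate tape. Given the tapes, the probability of any history of measured labels and final answer depends only on the tape entries read in that history. This also holds for a tester with quantum memory.

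Draw $x^*$ in the private ensemble too, and let $E$ be the event that $x^*$ is measured at most $T$ times. By Lemma C.1(3), the probability of "$E$ and **true**" differs between the ensembles by at most $1/10$. In the private ensemble, $x^*$ is independent of the experiment, so
$$\Pr[E^c]\le\frac N{(2^n-1)T}.$$
A correct tester must therefore satisfy
$$\frac13\ge\frac23-\frac{N}{(2^n-1)T}-\frac1{10}.$$
Hence $N=\Omega(2^nT)=\Omega(2^nm/\log m)$. ∎

## D The Proof of Theorem 4.4

*Proof.*

**Lower bound.** Put $d=2^{n-1}$ and let $1\le K\le d/(132n)$. We use random phase states, as in [18], with limited independence. Identify $\mathbb F_d$ with $\{0,\dots,d-1\}$ through binary coordinates. For a uniformly random polynomial $f$ over $\mathbb F_d$ of degree less than $2K$, put
$$|\psi\rangle=d^{-1/2}\sum_xe^{2\pi if(x)/d}|x\rangle.$$
The values of $f$ at any $2K$ distinct points are independent and uniform. For $l\le K<d$, the $(\mathbf x,\mathbf y)$ entry of $\mathbb EP^{\otimes l}$ is therefore $d^{-l}$ if the tuple $\mathbf y$ is a rearrangement of $\mathbf x$, and zero otherwise. Every row sum is at most $l!/d^l$, which proves (2).

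To implement $\mathcal A_{\psi,1}$, compute $f(x)$ into ancillas by Horner's rule, apply the phase $e^{-2\pi if(x)/d}$, and uncompute. Then apply Hadamard gates to the last $n-1$ input qubits. If they are all zero, output the value of the first input qubit. Otherwise output a fair bit. A field multiplication takes $O(n^2)$ gates, so the total is at most $C_0Kn^2$ for an absolute constant $C_0\ge2$. The fair coin needs one gate.

Now apply Theorem 4.2 and Example 3.2 with $c=1$, $p=3n$ and
$$K=\min\big\{\lfloor G/(C_0n^2)\rfloor,\ \lfloor d/(132n)\rfloor\big\}.$$
This gives $N^*>dK/200$, as required. Again, the finitely many $n$ with $K=0$ affect only the constant.

**Upper bound.** The bound $O(4^n)$ follows from Theorem 4.1. For the other bound, note that a circuit with $G$ gates involves at most $n+2G+1$ qubits. Two-qubit channels form a bounded set of constant dimension, so they have a diamond-norm net of radius $\alpha/(8bG)$ and size $(8bG/\alpha)^{O(1)}$. There are thus $\exp(O(G\log G))$ circuits with gates from this net.

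For each such circuit, put one witness of maximum value into $\mathcal W$. Rounding the gates of an arbitrary circuit changes every witness value by at most $(1+b)\alpha/(8b)\le\alpha/4$. The witness chosen for the rounded circuit is therefore within $\alpha/2$ of optimal for the original circuit. Hence $\mathcal W$ covers the class, and Theorem 4.5 gives $N^*=O(2^nG\log G)$. ∎
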